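\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\JB}{\hat\theta_{\mathrm{JB}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\title{Optimal Variance Reduction for Ratio Metrics\\
When the Denominator May Not Be Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
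\maketitle

\begin{abstract}
Jin and Ba gave two efficiency bounds for ratio metrics in online experiments.
The smaller one requires that the treatment never changes the denominator, and
their estimator attaining it can be badly biased otherwise. We determine what is
attainable between these two cases. For a large class of restrictions on how the
denominator may move, including monotonicity and bounds on the fraction of
affected units, we find the exact efficiency bound for confidence limits at
distributions with a stable denominator. We attain it with a procedure that
remains valid throughout the relaxed model. When nothing is known about the size
of the violation, we find the exact trade-off, over all estimators, between mean
squared error and that size, and we attain it too. The two known bounds are the
end points of both results. Only second moments are needed, and there are no
smoothness or rate conditions.
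\end{abstract}

\section{Introduction}

Many quantities reported in an A/B test are ratios, such as clicks per pageview
or revenue per active user. The denominator is measured during the experiment,
and it is often a strong predictor of the numerator. Under the \emph{stable
denominator assumption} (SDA) of \cite{deng17}, the treatment has no effect on
the denominator, which may then serve as a covariate.

Jin and Ba \cite{jinba} constructed semiparametrically efficient estimators with
and without the SDA. The two efficient variances can differ by an arbitrarily
large factor, so the analyst has a hard choice to make. In their simulations, the
interval built on the SDA has zero coverage when the assumption fails. They ask
for a procedure that stays valid under such a failure and is still optimal in a
suitable sense. This paper addresses the following question:
\emph{how much of the variance reduction offered by a stable denominator can be
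kept when the denominator might not be stable?}

We give two exact answers. The first concerns inference. We replace the SDA by a
bound on the expected cost of moving the denominator, for any cost that obeys the
triangle inequality and mild regularity conditions. We identify the best possible
confidence limits at stable distributions and attain them
(Theorems~\ref{thm:valid} and~\ref{thm:ci}). For example, suppose we know only
that the treatment cannot decrease the denominator. Whenever the SDA would reduce
the variance, this knowledge already improves at least one of the two limits, and
that limit can be as precise as under the SDA itself.

The second answer concerns estimation with no bound on the violation. The analyst
chooses how fast the mean squared error may grow with the size of the violation.
For each such choice we determine the smallest attainable risk and construct an
estimator that attains it (Theorem~\ref{thm:mse}). Both procedures add a
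correction to the assumption-free estimator of \cite{jinba}. At any fixed
distribution under which the treatment changes the conditional law of the
denominator, the correction is zero with probability tending to one.

Section~\ref{sec:setting} fixes notation and reviews earlier work.
Sections~\ref{sec:ci} and~\ref{sec:mse} present the two procedures and their
optimality, and Section~\ref{sec:end} discusses what remains open. All proofs are
in the appendix.

\section{Problem setting and related work}\label{sec:setting}

\subsection{Count and ratio metrics}

\paragraph{Estimands.}
Each of $n$ i.i.d.\ units has a Euclidean covariate vector $X$ and potential
outcomes $V(w)=(Y(w),Z(w))\in\R^2$, $w\in\{0,1\}$, with finite second moments.
We write $Q$ or $P$ for their joint law. The treatment
$T\sim\mathrm{Bernoulli}(p)$ is independent of these variables, and $p\in(0,1)$
is known. We observe $O=(X,T,V)$, where $V=(Y,Z)=V(T)$. The estimand is
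\[
\theta(Q)=F(v(Q)),\qquad v(Q)=\big(\E_QV(1),\E_QV(0)\big)=(y_1,z_1,y_0,z_0),
\]
where $F$ is continuously differentiable near the true means. This covers the
three targets of \cite{jinba}:
\[
\tau=y_1-y_0,\qquad \delta=\frac{y_1}{z_1}-\frac{y_0}{z_0},\qquad
\delta'=\frac{y_1-y_0}{pz_1+(1-p)z_0}.
\]
The SDA states that $Z(1)=Z(0)$. Let $\Delta(Q)$ be the total variation distance
between the laws of $(X,Z(1))$ and $(X,Z(0))$. It is at most the fraction
$Q(Z(1)\ne Z(0))$ of affected units. We call $P$ \emph{stable} if $\Delta(P)=0$.
Equivalently, its observed data could have come from a law satisfying the SDA.

\paragraph{The two known efficiency bounds.}
Put $\kappa=1/\{p(1-p)\}$ and $H=\kappa(T-p)$. Fix $P$, and let $\nabla_wF$ be the
gradient of $F$ in $(y_w,z_w)$ at $v(P)$. The linearized outcome is
$\Gamma=\Gamma(T)$, where
\[
\Gamma(1)=\nabla_1F^\top\{V(1)-\E V(1)\},\qquad
\Gamma(0)=-\nabla_0F^\top\{V(0)-\E V(0)\}.
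\]
Without the SDA, the efficient variance is
$\sigma_\infty^2=\min_a\Var\{H(\Gamma-a(X))\}$. If $P$ is stable, define
\[
m=(1-p)\E[\Gamma\mid X,Z,T=1]+p\,\E[\Gamma\mid X,Z,T=0],\qquad
g=m-\E[m\mid X],\qquad \phi_0=H(\Gamma-m).
\]
The efficient variance with the SDA is $\sigma_0^2=\E\phi_0^2$. For $\delta$ and
$\delta'$, respectively, these are the two bounds attained in \cite{jinba}.

Write $\ip{\cdot}{\cdot}$, $\|\cdot\|$ and $\|\cdot\|_1$ for the $L_2$ inner
product and the $L_2$ and $L_1$ norms of functions of $(X,Z)$ under $P$. At a
stable law, $T$ is independent of $(X,Z)$ and $\E[H\phi_0\mid X,Z]=0$. Hence
\begin{equation}\label{eq:sigma}
\sigma^2(f):=\Var\{\phi_0+H(g-f)\}=\sigma_0^2+\kappa\|g-f\|^2,
\qquad \sigma_\infty^2=\sigma^2(0).
\end{equation}
Thus $g$ is what the denominator predicts beyond $X$, and $\kappa\|g\|^2$ is the
variance reduction at stake. We assume throughout that $\sigma_\infty>0$, and
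that $\sigma_0>0$ if $P$ is stable.

\paragraph{Asymptotic framework.}
Small violations are the hardest to detect, so we let the law depend on $n$. We
write $Q_n\to P$ if the law of $O$ converges in total variation and $|V|^2$ is
uniformly integrable under $(Q_n)$. We require no rate of convergence and no
absolute continuity. In particular, the treatment may move $Z$ to values that
never occur under control.

\subsection{Related work}

Our starting point is the cross-fitted augmented estimator
\cite{robins,hahn,dml}, in the form developed for ratio metrics in \cite{jinba}.
Later work on ratio metrics includes \cite{baweja} and \cite{najmi}; the latter
derives optimal adjustments for smooth functions of means, using covariates
unaffected by the treatment. Lin and Crespo \cite{lin} adjust for in-experiment
variables that are balanced between the arms. We instead allow the adjustment
variable to be affected.

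Section~\ref{sec:ci} builds on bias-aware inference. Widening an interval by its
worst-case bias, and proving optimality through a least favorable pair, are ideas
found in Donoho \cite{donoho} and Armstrong and Koles\'ar \cite{ak18}. The
closest result is \cite{ak21}, which treats finitely many approximately valid
moment conditions; see also \cite{bw}. Clipping an influence function against
total variation perturbations is classical \cite{huber,rieder94}, and Rieder
\cite{rieder00} showed that projections onto tangent cones govern one-sided
inference. The SDA amounts to infinitely many moment conditions whose law is
unknown. We solve the resulting problem for a whole class of transport costs,
with one procedure that needs no knowledge of that law.

Section~\ref{sec:mse} follows the restricted-risk viewpoint of Hodges and Lehmann
\cite{hl} and Bickel \cite{bickel84}. Armstrong, Kline and Sun \cite{aks} compute
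estimators that adapt to an unknown scalar or low-dimensional bias in a Gaussian
model. The recent preprint \cite{functional} develops minimax corrections for
borrowing external controls under a function-valued discrepancy. Our estimator
has the same form as theirs, namely an unrestricted estimator minus a nonlinear
function of imbalance statistics. For total variation neighborhoods, the mean
squared error theory in \cite{rieder94,kohl} concerns asymptotically linear
estimators around a parametric model. Our theorem covers all estimators and all
sizes of violation at once, around a nonparametric model. Its main new ingredient
is Lemma~\ref{lem:gauss}, which reduces the problem to finitely many cell counts
although the set of violations is not compact.

\section{Variance reduction for ratio metrics: with a relaxed SDA}\label{sec:ci}

Let $c(x,z,z')\ge0$ be the cost of moving the denominator from $z$ to $z'$. We
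require that $c$ be lower semicontinuous and bounded by a multiple of
$1+|z|+|z'|$, and that
\[
c(x,z,z)=0,\qquad c(x,z,z'')\le c(x,z,z')+c(x,z',z'').
\]
The cost need not be symmetric. For a budget $\epsilon\in[0,\infty)$, the relaxed
model is
\[
\cM(\epsilon)=\big\{Q:\ \E_Q\,c(X,Z(0),Z(1))\le\epsilon\big\}.
\]
The cost $\mathbf 1\{z\ne z'\}$ bounds the fraction of affected units and gives
the SDA at $\epsilon=0$. The cost $|z-z'|$ bounds the mean absolute effect. The
cost $\mathbf 1\{z'<z\}$ with $\epsilon=0$ expresses monotonicity, and $c=0$
imposes nothing.

Suppose we subtract the sample mean of $Hf(X,Z)$ from an efficient
assumption-free estimator. At a stable law the variance becomes $\sigma^2(f)$. In
general we also incur a downward bias $\E_Q[Hf]=\E_Q[f(X,Z(1))-f(X,Z(0))]$. This
bias is controlled on the convex class
\[
\cF=\big\{f\text{ bounded and Borel}:\ f(x,z')-f(x,z)\le c(x,z,z')
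\text{ for all }x,z,z'\big\},
\]
since
\begin{equation}\label{eq:bias}
\E_Q[Hf]\le\epsilon\qquad\text{for all }f\in\cF\text{ and }Q\in\cM(\epsilon).
\end{equation}
Any bounded continuous prediction $u(x,z)$ yields a member of $\cF$ through its
envelope
\begin{equation}\label{eq:env}
f_u(x,z')=\inf_z\{u(x,z)+c(x,z,z')\}.
\end{equation}

\subsection{Estimation procedure}\label{sec:proc}

Split the units by index into two pilot samples $\cD_1,\cD_2$ of size $n_0$ each,
where $\sqrt n\le n_0=o(n)$, and a main sample $\cD_3$ of size $N=n-2n_0$. Let
$K=\lceil\log n\rceil$.

The first step is the estimator of \cite{jinba}, written with the known
probabilities $p_1=p$ and $p_0=1-p$. For regression functions $\mu=(\mu_1,\mu_0)$
let
\[
S(O;\mu)=\Big(\mu_w(X)+\frac{\mathbf 1\{T=w\}}{p_w}\{V-\mu_w(X)\}\Big)_{w=1,0}
\in\R^4.
\]
Divide $\cD_3$ into a fixed number of nearly equal folds. Let $\hat\mu^{(i)}$ be a
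fit of $(\E[V(w)\mid X])_w$ on the folds not containing $i$, and set
$\JB=F\big(N^{-1}\sum_{i\in\cD_3}S(O_i;\hat\mu^{(i)})\big)$. From $\cD_1$, compute
a further fit $\tilde\mu$, the arm means $\tilde v$, and the estimated influence
function $\hat\phi(O)=\nabla F(\tilde v)^\top\{S(O;\tilde\mu)-\tilde v\}$.

The second step screens for large violations. At level $k$, partition the ranges
of $x$ and of $z$ separately, using the dyadic cubes of side $2^{-k}$ with all
coordinates in $[-k,k)$ and one remaining set. Let $e^k(x,z)$ be the vector of
indicators of the product cells, and let $k_n$ be the largest level with at most
$K$ product cells. We \emph{flag} the experiment if
\[
\hat\Delta:=\frac12\Big|\frac1{n_0}\sum_{i\in\cD_2}H_ie^{k_n}(X_i,Z_i)\Big|_1
>n_0^{-1/4},
\]
where $|\cdot|_1$ is the sum of the absolute entries.

The third step balances bias and variance over a dictionary $e=(e_1,\dots,e_d)$ of
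$d\le K$ members of $\cF$, each bounded by $K$. The dictionary may be learned
from $\cD_1$ in any way. Let $\hat\sigma(f)$ be the sample standard deviation of
$\hat\phi-Hf$ on $\cD_2$, and let $q=\Phi^{-1}(1-\alpha/2)$. Each minimization in
Algorithm~\ref{alg:ci} is a second-order cone program.

\begin{algorithm}[h]
\caption{Confidence limits under a relaxed SDA}\label{alg:ci}
\begin{algorithmic}[1]
\STATE Input: data, budget $\epsilon$, dictionary $e$. Compute $\JB$, $\hat\phi$
and the flag.
\STATE For each sign, let $\hat a_\pm$ minimize
$\hat J_\pm(a)=\sqrt N\epsilon|a|_1+q\,\hat\sigma(\pm a^\top e)$ over
$a\in[0,K]^d$.
\STATE If the experiment is flagged, reset $\hat a_\pm=0$.
\STATE Output $[U_-,U_+]$, where
$U_\pm=\JB\mp N^{-1}\sum_{i\in\cD_3}H_i\,\hat a_\pm^\top e(X_i,Z_i)
\pm N^{-1/2}\hat J_\pm(\hat a_\pm)$.
\end{algorithmic}
\end{algorithm}

\subsection{Asymptotic inference}

The next two conditions extend those of \cite{jinba} to a sequence $Q_n\to P$.

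\begin{assumption}[Convergence]\label{as:conv}
There are nonrandom functions $\mu_n$ and $\mu^*$ such that $|\mu_n(X)|^2$ is
uniformly integrable under $(Q_n)$, $\mu_n\to\mu^*$ in $P$-probability, and each
regression fit $\hat\mu$ used above satisfies
$\|\hat\mu-\mu_n\|_{L_2(Q_n)}=o_p(1)$.
\end{assumption}

\begin{assumption}[Consistency]\label{as:cons}
Assumption~\ref{as:conv} holds with $\mu_w^*=\E_P[V(w)\mid X]$.
\end{assumption}

These conditions restrict only the choice of learner. Lemma~\ref{lem:learner}
gives one learner that satisfies both along every sequence $Q_n\to P$.

\begin{theorem}[Asymptotic confidence intervals]\label{thm:valid}
Let $\epsilon_n$ be any budgets. Suppose that $Q_n\in\cM(\epsilon_n)$, that
$Q_n\to P$, and that Assumption~\ref{as:conv} holds. Then
\[
\limsup_nQ_n\{U_+<\theta(Q_n)\}\le\alpha/2,\qquad
\limsup_nQ_n\{U_->\theta(Q_n)\}\le\alpha/2.
\]
If $P$ is not stable, the output equals the Wald interval
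$\JB\pm q\hat\sigma(0)/\sqrt N$ with probability tending to one.
\end{theorem}

\subsection{Optimality}

For a stable $P$, $r\in[0,\infty]$ and $s>0$, define
\begin{equation}\label{eq:Lambda}
\Lambda_\pm(r,s)=\inf_{L\ge0,\ f\in\cF}
\Big\{rL+s\sqrt{\sigma_0^2+\kappa\|g\mp Lf\|^2}\Big\},
\qquad \sigma_\pm=\Lambda_\pm(0,1),
\end{equation}
with $\infty\cdot0=0$. Lemma~\ref{lem:dual} constructs a list
$f_1,f_2,\dots\in\cF$ that depends only on $c$. We call the dictionary
\emph{rich} if each $f_j$ belongs to it for all large $n$.

\begin{theorem}[Efficiency under a relaxed SDA]\label{thm:ci}
Let $P$ be stable and let $\sqrt n\epsilon_n\to r\in[0,\infty]$.
\begin{enumerate}
\item[(a)] Let $U'_n$ be any upper limit with
$\limsup_nQ_n\{U'_n<\theta(Q_n)\}\le\alpha/2$ whenever $Q_n\in\cM(\epsilon_n)$ and
$Q_n\to P$. Then for every $s>0$ and $\lambda<\Lambda_+(r,s)$,
\[
\limsup_nP\{\sqrt n(U'_n-\theta(P))\le\lambda\}<\Phi(s-q).
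\]
\item[(b)] Suppose that Assumption~\ref{as:cons} holds for $Q_n=P$ and that the
dictionary is rich. Then
\[
P\{\sqrt n(U_+-\theta(P))\le\Lambda_+(r,q)\}\to1/2.
\]
If $r=0$, then also $\sqrt n(U_+-\theta(P))\Rightarrow N(q\sigma_+,\sigma_+^2)$
under $P$.
\end{enumerate}
The same statements hold for lower limits, with $\theta(P)-U_-$, $\Lambda_-$ and
$\sigma_-$.
\end{theorem}

Taking $s=q$ shows that $\Lambda_\pm(r,q)/\sqrt n$ is the smallest possible median
margin of error, and that Algorithm~\ref{alg:ci} attains it. When $r=0$, the
algorithm is optimal at every quantile above $\alpha/2$ simultaneously.

The lower bound holds at $P$ itself, so it also applies to procedures that first
test the SDA and find no evidence against it. For $c=0$ the bound is
$q\sigma_\infty$. For $c=\mathbf 1\{z\ne z'\}$ and $r=0$ it is $q\sigma_0$. These
are the two cases solved in \cite{jinba}.

\subsection{Special cases: few affected units and monotone effects}

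\begin{proposition}\label{prop:cases}
Let $P$ be stable.
\begin{enumerate}
\item[(i)] For every cost, $\Lambda_\pm(r,s)<s\sigma_\infty$ if and only if
$r<(s\kappa/\sigma_\infty)\sup_{f\in\cF}\ip{\pm f}{g}$. This threshold is finite.
\item[(ii)] For $c=\mathbf 1\{z\ne z'\}$, the threshold is
$s\kappa\|g\|_1/(2\sigma_\infty)$, and
\[
\Lambda_\pm(r,s)=\inf_{L\ge0,\ a}
\Big\{rL+s\sqrt{\sigma_0^2+\kappa\,\E\big(|g-a(X)|-L/2\big)_+^2}\Big\},
\]
where $a$ ranges over bounded Borel functions.
\item[(iii)] For $c=\mathbf 1\{z'<z\}$,
\[
\sigma_+^2=\sigma_\infty^2-\kappa\|g_\downarrow\|^2,\qquad
\sigma_-^2=\sigma_\infty^2-\kappa\|g_\uparrow\|^2,
\]
where $g_\downarrow$ and $g_\uparrow$ are the projections of $g$ onto the $L_2$
closures of the bounded functions that are nonincreasing and nondecreasing in
$z$, respectively. If $\sigma_0<\sigma_\infty$, then
$\sigma_++\sigma_-<2\sigma_\infty$. If $g$ is nondecreasing in $z$, then
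$\sigma_-=\sigma_0$.
\end{enumerate}
\end{proposition}

By (ii), when few units are affected, the contribution of the denominator should
be clipped around a covariate-dependent center. The threshold at $s=q$ is less
than $q\sqrt\kappa/2$. So in a balanced experiment, a bound that permits
$1.96\sqrt n$ affected units cannot improve an equal-tailed $95\%$ interval.

Part (iii) needs no small budget, because the treatment may increase every
denominator by any amount. The gain can nevertheless be large. Take the target
$\delta$, no covariates, $Z$ uniform on $\{1,2\}$, and
$Y(w)=Z^2+\eta\varepsilon_w$ with independent standard normal errors. Then
$g(1)=-4/9$ and $g(2)=4/9$, so
$\sigma_-^2/\sigma_\infty^2=9\eta^2/(9\eta^2+4)$, which tends to zero with $\eta$.
The price is paid at small nonzero violations, where the improved limit remains
valid but can be more conservative than the Wald limit.

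\section{Variance reduction for ratio metrics: with an unknown violation}
\label{sec:mse}

Without any restriction on the violation, Theorem~\ref{thm:ci} rules out better
confidence limits. A point estimator can still gain near stable laws, provided it
may lose something elsewhere. An \emph{allowance} is a nondecreasing,
left-continuous function $\omega:[0,\infty)\to[0,\infty]$ with $\omega(0)=0$. We
seek the smallest $R$ for which, asymptotically,
\[
n\,\E_Q(\hat\theta-\theta(Q))^2\le R+\omega\big(\sqrt n\Delta(Q)\big)
\qquad\text{for all }Q\text{ near }P.
\]
A bounded allowance protects against violations of every size. An allowance that
is zero on $[0,r]$ and infinite afterwards encodes the known bound
$\Delta\le r/\sqrt n$.

\subsection{Estimation procedure}

Keep the first two steps of Section~\ref{sec:proc}, and now take $e=e^{k_n}$.
Index the cells by pairs $(j,l)$, where $j$ refers to $x$ and $l$ to $z$. Let
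$\cB^k$ be the space of level-$k$ arrays $\beta$ with $\sum_l\beta_{jl}=0$ for
every $j$. By randomization, the imbalance vector
\[
W=N^{-1/2}\sum_{i\in\cD_3}H_ie(X_i,Z_i)
\]
has its mean in $\cB^{k_n}$, and $|\E_QW|_1\le2\sqrt n\Delta(Q)$. We subtract
$\psi(W)/\sqrt N$ from $\JB$. In a Gaussian approximation, Stein's identity shows
that this lowers the scaled risk by
\[
G(\psi,\beta;\gamma,\Sigma)
=\E\big[2\gamma^\top\nabla\psi(\beta+\zeta)-\psi(\beta+\zeta)^2\big],
\qquad\zeta\sim N(0,\Sigma),
\]
where $\beta=\E W$, $\gamma=\Cov(\hat\phi,He)$ and $\Sigma=\Cov(He)$. Let $\Psi$
be the set of $C^4$ functions whose partial derivatives of orders $0$ to $4$ are
all bounded by $K$.

\begin{algorithm}[h]
\caption{Estimation under an unknown violation}\label{alg:mse}
\begin{algorithmic}[1]
\STATE Input: data, allowance $\omega$. Compute $\JB$, $\hat\phi$ and the flag.
\STATE Compute the sample versions $\hat\gamma,\hat\Sigma$ of $\gamma,\Sigma$ on
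$\cD_2$.
\STATE Choose $\hat\psi\in\Psi$ to maximize
$\inf_{\beta\in\cB^{k_n}}\{G(\psi,\beta;\hat\gamma,\hat\Sigma)
+\omega(|\beta|_1/2)\}$ to within $1/n$.
\STATE If the experiment is flagged, reset $\hat\psi=0$.
\STATE Output $\hat\theta_\omega=\JB-\hat\psi(W)/\sqrt N$.
\end{algorithmic}
\end{algorithm}

\subsection{Optimality}

Fix a stable $P$, and let $\cH=\{b\in L_2(X,Z):\E[b\mid X]=0\}$. Consider the
Gaussian experiment in which we observe
\begin{equation}\label{eq:gauss}
\W(f)=\ip{f}{b}+\xi(f),\qquad f\in L_2(X,Z).
\end{equation}
Here $b\in\cH$ is unknown, and $\xi$ is a centered Gaussian process with
$\E[\xi(f)\xi(f')]=\kappa\ip{f}{f'}$. Define
\[
R_\omega=\sigma_0^2+\inf_t\ \sup_{b\in\cH}
\Big\{\E_b\big(t(\W)-\ip{g}{b}\big)^2-\omega(\|b\|_1/2)\Big\}.
\]
The infimum is over all estimators, and values of $b$ with infinite allowance are
omitted.

\begin{theorem}[Exact trade-off between efficiency and robustness]\label{thm:mse}
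Let $\omega$ be any allowance.
\begin{enumerate}
\item[(a)] If $P$ is stable, then for every $\eta>0$ there are $M<\infty$ and
finitely many sequences $Q_{n,j}\to P$ such that every estimator $\theta'_n$
satisfies
\[
\liminf_n\max_j\Big\{\E_{Q_{n,j}}\big[n(\theta'_n-\theta(Q_{n,j}))^2\wedge M\big]
-\omega\big(\sqrt n\Delta(Q_{n,j})\big)\Big\}\ge R_\omega-\eta.
\]
\item[(b)] Suppose that $Q_n\to P$ and that Assumption~\ref{as:cons} holds. If $P$
is stable, then for every $M<\infty$,
\[
\limsup_n\Big\{\E_{Q_n}\big[n(\hat\theta_\omega-\theta(Q_n))^2\wedge M\big]
-\omega\big(\sqrt n\Delta(Q_n)\big)\Big\}\le R_\omega.
\]
If $P$ is not stable, then $\hat\theta_\omega=\JB$ with probability tending to
one, and
$\sqrt n(\hat\theta_\omega-\theta(Q_n))\Rightarrow N(0,\sigma_\infty^2)$.
\end{enumerate}
\end{theorem}

The loss is truncated because a ratio estimator need not have moments. Part (b)
allows $\sqrt n\Delta(Q_n)$ to be bounded or unbounded. The allowance $\omega=0$
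gives $R_\omega=\sigma_\infty^2$, and the allowance that is infinite on
$(0,\infty)$ gives $R_\omega=\sigma_0^2$. The next result describes the cases in
between.

\begin{proposition}\label{prop:R}
Let $P$ be stable with $\sigma_0<\sigma_\infty$. Then $R_\omega<\sigma_\infty^2$
for every allowance that is not identically zero. If $\omega_r$ is zero on
$[0,r]$ and infinite afterwards, then
\[
\sigma_\infty^2-R_{\omega_r}\sim\Big(\frac{\pi\kappa\|g\|_1}{2r}\Big)^2
\qquad\text{as }r\to\infty.
\]
\end{proposition}

A bound $\Delta\le r/\sqrt n$ therefore helps estimation for every finite $r$,
whereas it helps equal-tailed inference only below the threshold in
Proposition~\ref{prop:cases}(ii).

\section{Conclusions}\label{sec:end}

We have replaced the choice between assuming and discarding the SDA by two exact
efficiency theorems, one for confidence limits and one for estimation. Both apply
to $\delta'$, and so they answer the robustness question raised in \cite{jinba}.

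Several questions remain. Our lower bounds are at or near stable laws. At an
unstable law on the boundary of $\cM(\epsilon)$ we return the usual interval,
which may be improvable. Theorem~\ref{thm:ci} controls the two tails separately,
and Theorem~\ref{thm:mse} measures the violation only in total variation.
Finally, all results are first-order asymptotic. The universal dictionary and the
cell partitions were chosen for generality, and we have not studied their
finite-sample performance or the cost of computing Algorithm~\ref{alg:mse}.

\begin{thebibliography}{99}\small
\bibitem{ak18} T. Armstrong and M. Koles\'ar (2018). Optimal inference in a class
of regression models. \emph{Econometrica} 86.
\bibitem{ak21} T. Armstrong and M. Koles\'ar (2021). Sensitivity analysis using
approximate moment condition models. \emph{Quantitative Economics} 12.
\bibitem{aks} T. Armstrong, P. Kline and L. Sun (2024). Adapting to
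misspecification. arXiv:2305.14265.
\bibitem{baweja} S. Baweja, N. Pokharna, A. Ustimenko and O. Jeunen (2024).
Variance reduction in ratio metrics for efficient online experiments.
arXiv:2401.04062.
\bibitem{bickel81} P. Bickel (1981). Minimax estimation of the mean of a normal
distribution when the parameter space is restricted. \emph{Ann. Statist.} 9.
\bibitem{bickel84} P. Bickel (1984). Parametric robustness: small biases can be
worthwhile. \emph{Ann. Statist.} 12.
\bibitem{bw} S. Bonhomme and M. Weidner (2022). Minimizing sensitivity to model
misspecification. \emph{Quantitative Economics} 13.
\bibitem{dml} V. Chernozhukov et al. (2018). Double/debiased machine learning for
treatment and structural parameters. \emph{Econometrics Journal} 21.
\bibitem{deng17} A. Deng, J. Lu and J. Litz (2017). Trustworthy analysis of
online A/B tests: pitfalls, challenges and solutions. \emph{WSDM}.
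\bibitem{donoho} D. Donoho (1994). Statistical estimation and optimal recovery.
\emph{Ann. Statist.} 22.
\bibitem{fan} K. Fan (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci.} 39.
\bibitem{functional} Functional minimax adaptation for robust augmentation of
randomized trials with external controls (2026). arXiv:2612.21641.
\bibitem{hahn} J. Hahn (1998). On the role of the propensity score in efficient
semiparametric estimation of average treatment effects. \emph{Econometrica} 66.
\bibitem{hl} J. Hodges and E. Lehmann (1952). The use of previous experience in
reaching statistical decisions. \emph{Ann. Math. Statist.} 23.
\bibitem{huber} P. Huber (1981). \emph{Robust Statistics}. Wiley.
\bibitem{jinba} Y. Jin and S. Ba (2021). Towards optimal variance reduction in
online controlled experiments. arXiv:2110.13406.
\bibitem{kohl} M. Kohl, P. Ruckdeschel and H. Rieder (2009). Infinitesimally
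robust estimation in general smoothly parametrized models. arXiv:0901.3531.
\bibitem{lin} Z. Lin and P. Crespo (2024). Variance reduction combining
pre-experiment and in-experiment data. arXiv:2410.09027.
\bibitem{najmi} A. Najmi and M. Keselman (2026). Optimal variance reduction in
randomized experiments. arXiv:2608.23615.
\bibitem{rieder94} H. Rieder (1994). \emph{Robust Asymptotic Statistics}.
Springer.
\bibitem{rieder00} H. Rieder (2000). One-sided confidence about functionals over
tangent cones. Preprint.
\bibitem{robins} J. Robins, A. Rotnitzky and L. Zhao (1994). Estimation of
regression coefficients when some regressors are not always observed.
\emph{J. Amer. Statist. Assoc.} 89.
\bibitem{villani} C. Villani (2009). \emph{Optimal Transport: Old and New}.
Springer.
\end{thebibliography}

\appendix

\section{Proof of results under a relaxed SDA}

The proofs use the four lemmas in Appendix~\ref{app:tech}, which do not depend on
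the other appendices. Throughout, $C$ denotes a constant, and
\[
\phi_n=\nabla F(v(P))^\top\{S(O;\mu_n)-v(Q_n)\},\qquad
\phi=\nabla F(v(P))^\top\{S(O;\mu^*)-v(P)\}.
\]
Moments of fitted functions refer to a fresh observation from $Q_n$, given the
pilot samples.

We use Fan's minimax theorem \cite{fan} in the following form. Let $A$ be compact
and convex, and let $B$ be convex. If a real function on $A\times B$ is concave
and upper semicontinuous on $A$ and convex on $B$, then
$\max_A\inf_B=\inf_B\max_A$.

Replacing $F$ by $-F$ exchanges upper and lower limits. We therefore treat only
upper limits, and write $\hat f=\hat a_+^\top e$.

\subsection{Proof of asymptotic inference}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Put $s_n(f)=\sd_{Q_n}(\phi_n-Hf)$. We first bound $s_n(\hat f)$ away from zero.
If $P$ is not stable, Lemma~\ref{lem:basic}(d) shows that the experiment is
flagged with probability tending to one. This proves the last assertion of the
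theorem, and $s_n(0)\to\sd_P(\phi)\ge\sigma_\infty>0$.

If $P$ is stable, we claim that $\liminf_n\inf_fs_n(f)>0$, with the infimum over
bounded $f$. Suppose not. By Lemma~\ref{lem:basic}(a) and convergence in total
variation, there are functions $h_n(X,Z)$ and constants $c_n$ such that
$H(\Gamma-h_n)-c_n\to0$ in $P$-probability along a subsequence. Realize the
observed law with $Z(1)=Z(0)$ and with $Y(0),Y(1)$ independent given $(X,Z)$. The
two arms give
\[
\Gamma(1)-h_n-pc_n\to0,\qquad \Gamma(0)-h_n+(1-p)c_n\to0
\]
in probability. So $\Gamma(1)-\Gamma(0)$ is constant, and it is zero because its
mean is zero. Two equal variables that are independent given $(X,Z)$ are
functions of $(X,Z)$. Hence $\Gamma=m$ and $\sigma_0=0$, a contradiction.

Let $\Xi(f)=N^{-1/2}\sum_{\cD_3}(\phi_n-Hf+\E_{Q_n}[Hf])$. By
Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eq:U}
\sqrt N\{U_+-\theta(Q_n)\}=\Xi(\hat f)
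+\sqrt N\big\{\epsilon_n|\hat a_+|_1-\E_{Q_n}[H\hat f]\big\}
+q\hat\sigma(\hat f)+o_p(1).
\end{equation}
The second term on the right is nonnegative by \eqref{eq:bias}. We have
$|\hat f|\le K^3=o(\sqrt N)$. Thus, for fixed $\eta>0$ and large $n$, a summand
of $\Xi(\hat f)$ can exceed $\eta\sqrt N$ in absolute value only if
$|\phi_n|>\eta\sqrt N/2$, and it is then at most $2|\phi_n|$. Uniform
integrability of $\phi_n^2$ gives Lindeberg's condition, uniformly in $\hat f$.
Conditioning on the pilot samples, we get
$\Xi(\hat f)/s_n(\hat f)\Rightarrow N(0,1)$.

Finally,
$\hat\sigma^2(a^\top e)=\hat\sigma^2(0)-2a^\top\hat\gamma+a^\top\hat\Sigma a$, so
Lemma~\ref{lem:basic}(a) and (c) give
\begin{equation}\label{eq:sd}
\sup_{a\in[0,K]^d}\big|\hat\sigma(a^\top e)-s_n(a^\top e)\big|=o_p(1).
\end{equation}
Dividing \eqref{eq:U} by $s_n(\hat f)$ proves the result.
\end{proof}

\subsection{Proof of the special cases}

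\begin{proof}[Proof of Proposition~\ref{prop:cases}]
(i) For finite $r$ and fixed $f$, the function $L\mapsto rL+s\sigma(\pm Lf)$ is
convex. At zero it has value $s\sigma_\infty$ and derivative
$r-s\kappa\ip{\pm f}{g}/\sigma_\infty$. This gives the equivalence, and the case
$r=\infty$ is immediate. The threshold is finite because
$\ip{f}{g}=\E[\{f(X,Z)-f(X,0)\}g]$ and $|f(X,Z)-f(X,0)|\le C(1+|Z|)$.

(ii) Here $\cF$ consists of the bounded functions whose oscillation in $z$ is at
most one. For such $f$, the function $Lf$ lies almost surely within $L/2$ of the
midpoint $a(X)$ of its conditional essential range. Hence
$|g-Lf|\ge(|g-a|-L/2)_+$. For any bounded $a$, equality is attained by adding to
$a$ the function $g-a$ clipped to $[-L/2,L/2]$. The same midpoint gives
$\ip{f}{g}\le\|g\|_1/2$, with equality at $f=\mathbf 1\{g>0\}$. Also $\cF=-\cF$.

(iii) The nonnegative multiples of members of $\cF$ are exactly the bounded
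functions that are nonincreasing in $z$. The formulas follow from the Pythagorean
identity for projection onto a closed convex cone. If both projections vanish,
then $g$ is orthogonal to every $\mathbf 1\{x\in A,\ z>t\}$, so $g=0$. If $g$ is
nondecreasing, so are its truncations, and $g_\uparrow=g$.
\end{proof}

\subsection{Proof of optimality}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
\emph{Step 1: A least favorable direction.}
Let $r<\infty$. Define
\[
\Lambda^0=\inf_a\Big\{r|a|_1+s\,\sigma\Big(\sum_ja_jf_j\Big)\Big\}
\]
over finitely supported $a\ge0$. Since $\cF$ is convex,
$\Lambda^0\ge\Lambda_+(r,s)$. By \eqref{eq:sigma},
\begin{equation}\label{eq:ball}
s\,\sigma(f)=\max\big\{\sigma_0u+\ip{g-f}{b}:\
u\in\R,\ b\in L_2(X,Z),\ u^2+\|b\|^2/\kappa\le s^2\big\}.
\end{equation}
The ball is weakly compact. Fan's theorem gives a point $(u,b)$ in it such that
\[
\sigma_0u+\ip{g}{b}+\sum_ja_j(r-\ip{f_j}{b})\ge\Lambda^0\qquad\text{for all }a.
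\]
Hence $\sigma_0u+\ip{g}{b}\ge\Lambda^0$ and $\ip{f_j}{b}\le r$ for all $j$. The
list contains all rational constants, so $\E b=0$.

Apply Lemma~\ref{lem:dual} to the measures with densities $b^-$ and $b^+$. It
gives a measure $\Pi$ on triples $(x,z,z')$ with these marginals and with
$\int c\,d\Pi\le r$. In particular $\ip{f}{b}\le r$ for every $f\in\cF$. Then
\eqref{eq:ball} gives $rL+s\sigma(Lf)\ge\sigma_0u+\ip{g}{b}$ for all $L\ge0$ and
$f\in\cF$. Therefore
\begin{equation}\label{eq:strong}
\Lambda_+(r,s)=\Lambda^0=\sigma_0u+\ip{g}{b}.
\end{equation}

\emph{Step 2: Realization inside the model.}
Restrict $\Pi$ to the set $\{b^-(x,z)\le M,\ b^+(x,z')\le M\}$. The new marginal
densities are at most $b^\mp\wedge M$ and increase to $b^\mp$ as $M\to\infty$.
Their difference is bounded, belongs to $\cH$, has norm at most $\|b\|$, and
converges to $b$ in $L_2$.

Fix $\lambda<\Lambda_+(r,s)$. Take $M$ large, multiply $u$ and the restricted
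$(b,\Pi)$ by $1-\eta$ for a small $\eta>0$, and keep the same names. With $h$
chosen as in Lemma~\ref{lem:local}, we obtain
\[
u\,\E[\phi_0h]+\ip{g}{b}>\lambda,\qquad
s'^2:=u^2+\|b\|^2/\kappa<s^2,\qquad \int c\,d\Pi\le(1-\eta)r.
\]
Let $Q_n$ have the observed law given in that lemma, and let $\ell_w$ be the
density of $(X,Z(w))$ relative to $P$. Then
\[
\ell_0-b^-/\sqrt n=\ell_1-b^+/\sqrt n\ge0
\]
for large $n$. Define the law of $(X,Z(0),Z(1))$ by placing this common density
on $\{z=z'\}$ and adding $\Pi/\sqrt n$. Then draw each $Y(w)$ from its
conditional law. The expected cost is at most $(1-\eta)r/\sqrt n$, which is at
most $\epsilon_n$ for large $n$. So $Q_n\in\cM(\epsilon_n)$.

\emph{Step 3: The lower bound.}
For large $n$, the event $\{\sqrt n(U'_n-\theta(P))\le\lambda\}$ implies
$U'_n<\theta(Q_n)$. Its probability under $Q_n$ is therefore asymptotically at
most $\alpha/2$. The log likelihood ratio converges under $P$ to
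$N(-s'^2/2,s'^2)$. By the Neyman--Pearson lemma, the probability of the event
under $P$ is asymptotically at most $\Phi(s'-q)<\Phi(s-q)$. If $r=\infty$, run the
same argument with a finite value above the threshold in
Proposition~\ref{prop:cases}(i). This proves (a).

\emph{Step 4: Attainment.}
Under $P$, the flag has probability tending to zero, $\E[Hf]=0$ for every $f$,
and $s_n(f)-\sigma(f)\to0$ uniformly in $f$. Put $\hat J=\hat J_+(\hat a_+)$.

If $r<\infty$, every fixed finite combination of the $f_j$ with nonnegative
weights is eventually feasible. Equations \eqref{eq:sd} and \eqref{eq:strong} then
give $\hat J\le\Lambda_+(r,q)+o_p(1)$. If $r=\infty$, the choice $a=0$ gives the
same bound. Conversely, \eqref{eq:sd} gives
$\hat J\ge\Lambda_+(\sqrt N\epsilon_n,q)-o_p(1)$. The function
$\Lambda_+(\cdot,q)$ is nondecreasing, concave and eventually equal to
$q\sigma_\infty$, so it is lower semicontinuous on $[0,\infty]$. Thus
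$\hat J\to\Lambda_+(r,q)$ in probability, and \eqref{eq:U} becomes
\[
\sqrt N\{U_+-\theta(P)\}=\Xi(\hat f)+\Lambda_+(r,q)+o_p(1).
\]
Here $\Xi(\hat f)/\sigma(\hat f)\Rightarrow N(0,1)$, and
$0<\sigma_+\le\sigma(\hat f)\le\Lambda_+(r,q)/q+o_p(1)$. The first claim in (b)
follows. When $r=0$ these bounds force $\sigma(\hat f)\to\sigma_+$ in
probability, which gives the second.
\end{proof}

\section{Proof of results under an unknown violation}

Let $P$ be stable. Write $\omega[\beta]=\omega(|\beta|_1/2)$ and
$\omega(\infty)=\sup\omega$. For a prior $\nu$ in the experiment
\eqref{eq:gauss}, let $\mathrm{Bayes}(\nu)$ be the Bayes risk for $\ip{g}{b}$.
Define
\[
\rho=\sup_\nu\Big\{\mathrm{Bayes}(\nu)-\int\omega(\|b\|_1/2)\,d\nu\Big\},
\]
where $\nu$ ranges over priors supported on finitely many bounded members of
$\cH$. Clearly $\sigma_0^2+\rho\le R_\omega$.

\subsection{Reduction to finitely many cells}

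\begin{lemma}\label{lem:gauss}
For every $\eta>0$ there are a level $k'$ and a smooth function $\psi_0$, bounded
together with each of its derivatives, such that
\begin{equation}\label{eq:cells}
\E\big\{\xi(g)-\psi_0(\beta+\xi(e^{k'}))\big\}^2\le\rho+\eta+\omega[\beta]
\qquad\text{for all }\beta\in\cB^{k'}.
\end{equation}
Consequently $R_\omega=\sigma_0^2+\rho$.
\end{lemma}

The arrays in \eqref{eq:cells} may put mass on cells of $P$-probability zero.
This is what allows violations that are singular with respect to $P$.

\begin{proof}
\emph{Step 1: Cells of conditional ranks.}
Realize $Z$ as its conditional quantile function evaluated at a uniform variable
$Z^*$ independent of $X$, and extend $\xi$ to $L_2(X,Z^*)$. Fix $k\ge1$. Let $A_j$
be the level-$k$ covariate cells of positive probability, and let $I_l$ be the
$2^k$ dyadic subintervals of $[0,1)$. For $a=(j,l)$ put
\[
\iota_a=\mathbf 1\{X\in A_j,\ Z^*\in I_l\},\quad
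\lambda_a=\E[\iota_a\mid X,Z],\quad
\bar g_a=\frac{\E[g\iota_a]}{\E\iota_a},\quad \zeta_a=\xi(\iota_a).
\]
The $\zeta_a$ are independent and nondegenerate. Put $g_k=\sum_a\bar g_a\iota_a$,
so that $\xi(g_k)=\bar g^\top\zeta$ has variance $s_k^2=\kappa\|g_k\|^2$. By
martingale convergence, we may choose $k$ with $\kappa\|g-g_k\|^2\le\eta/3$.

Let $\cB$ be the space of arrays $(\beta_{jl})$ with $\sum_l\beta_{jl}=0$ for
every $j$. For $\beta\in\cB$ set $b_\beta=\sum_a\beta_a\lambda_a/\E\iota_a$. Since
$\E[\lambda_{jl}\mid X]=2^{-k}\mathbf 1\{X\in A_j\}$, this is a bounded member of
$\cH$. Moreover $\|b_\beta\|_1\le|\beta|_1$ and
$\ip{g}{b_\beta}=\bar g^\top\beta$.

Consider the Gaussian experiment on $L_2(X,Z^*)$ with mean function
$\sum_a\beta_a\iota_a/\E\iota_a$. The vector $\beta+\zeta$ is sufficient for it.
Its restriction to $L_2(X,Z)$ is \eqref{eq:gauss} with $b=b_\beta$. Let $B(\nu)$
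be the Bayes risk for $\bar g^\top\beta$ based on $\beta+\zeta$; this is also the
Bayes risk for $\bar g^\top\zeta$. Restricting the data cannot lower a Bayes
risk, so
\begin{equation}\label{eq:prior}
B(\nu)-\int\omega[\beta]\,d\nu\le\rho
\end{equation}
for every finitely supported prior $\nu$ on $\cB$.

\emph{Step 2: All priors.}
Let $\varphi$ be the density of $\zeta$. Then
\[
B(\nu)=s_k^2-\int
\frac{\big\{\int\bar g^\top(y-\beta)\varphi(y-\beta)\,d\nu\big\}^2}
{\int\varphi(y-\beta)\,d\nu}\,dy.
\]
Under weak convergence of $\nu$, the integrand converges pointwise. It is
dominated by $\int\{\bar g^\top(y-\beta)\}^2\varphi(y-\beta)\,d\nu$, which also
converges pointwise and always integrates to $s_k^2$. So $B$ is weakly
continuous. The identity map on $\cB$ is a pointwise limit of finitely valued
measurable maps into $\cB$ that do not increase $|\cdot|_1$. Since $\omega$ is
nondecreasing, \eqref{eq:prior} extends to every prior on $\cB$.

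\emph{Step 3: A minimax argument.}
We use a compactification, as in Huber's treatment of Fisher information
\cite{huber}. For smooth, compactly supported $\psi$ let
\[
\ell(\psi,\beta)=\E\{\bar g^\top\zeta-\psi(\beta+\zeta)\}^2.
\]
On the one-point compactification of $\cB$, set $\ell(\psi,\infty)=s_k^2$ and
$\omega[\infty]=\omega(\infty)$. Then $\ell(\psi,\cdot)$ is continuous and
$\omega[\cdot]$ is lower semicontinuous. Let
$D=\inf_\psi\sup_\beta\{\ell(\psi,\beta)-\omega[\beta]\}$, which is nonnegative.
We claim that $D\le\rho$.

For each $M$, Fan's theorem gives a prior $\nu_M$ on the compactification with
$\int(\ell-\omega\wedge M)\,d\nu_M\ge D$ for every $\psi$. Let $\nu$ be a weak
limit point as $M\to\infty$. Upper semicontinuity gives
$\int(\ell-\omega\wedge M_0)\,d\nu\ge D$ for each fixed $M_0$. By monotone
convergence, $\int(\ell-\omega)\,d\nu\ge D$ for every $\psi$.

Write $\nu=(1-t)\nu_0+t\delta_\infty$. Smooth compactly supported functions are
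dense in $L_2$ of the marginal law of $\beta+\zeta$. Taking the infimum over
$\psi$ therefore gives
\[
D\le(1-t)\Big\{B(\nu_0)-\int\omega[\beta]\,d\nu_0\Big\}
+t\{s_k^2-\omega(\infty)\},
\]
where a term with weight zero is omitted. The first expression in braces is at
most $\rho$ by Step~2. For the second, note that the array $(\E[g\iota_a])_a$
lies in $\cB$, because $\E[g\mid X]=0$. On the line that it spans,
$\bar g^\top(\beta+\zeta)$ is sufficient. So increasingly diffuse Gaussian priors
on this line have Bayes risk tending to $s_k^2$. By Step~2,
$s_k^2-\omega(\infty)\le\rho$. This proves the claim.

Choose $\psi$ with $\ell(\psi,\beta)\le\rho+\eta/3+\omega[\beta]$ on $\cB$. Since
$\xi(g-g_k)$ is independent of $\zeta$,
\begin{equation}\label{eq:rank}
\E\{\xi(g)-\psi(\beta+\zeta)\}^2\le\rho+2\eta/3+\omega[\beta],
\qquad\beta\in\cB.
\end{equation}

\emph{Step 4: From ranks to observable cells.}
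The vector $\xi(\iota-\lambda)$ is independent of $(\xi(g),\xi(\lambda))$. Put
$\psi_1(y)=\E\psi(y+\xi(\iota-\lambda))$. By Jensen's inequality,
\eqref{eq:rank} remains true with $\psi_1(\beta+\xi(\lambda))$ in place of
$\psi(\beta+\zeta)$.

For $k'\ge k$, define a matrix $\mathsf M$ with one column for each level-$k'$
product cell $E$. If $P(E)>0$, set $\mathsf M_{aE}=\E[\lambda_a\mid E]$.
Otherwise set $\mathsf M_{(j,l)E}=2^{-k}\mathbf 1\{E\subset A_j\times\R\}$. The
entries are nonnegative, and
\[
\sum_l\mathsf M_{(j,l)E}=\mathbf 1\{E\subset A_j\times\R\}.
\]
Hence $\mathsf M\cB^{k'}\subset\cB$ and $|\mathsf M\beta|_1\le|\beta|_1$. By
martingale convergence, $\mathsf Me^{k'}\to\lambda$ in $L_2$ as $k'\to\infty$.
The function $\psi_1$ is bounded and Lipschitz. For large $k'$, replacing
$\xi(\lambda)$ by $\mathsf M\xi(e^{k'})$ therefore changes the risk by at most
$\eta/3$, uniformly in $\beta$. So $\psi_0(y)=\psi_1(\mathsf My)$ satisfies
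\eqref{eq:cells}.

Finally, for $b\in\cH$ the array $\beta=\ip{e^{k'}}{b}$ belongs to $\cB^{k'}$ and
satisfies $|\beta|_1\le\|b\|_1$. The estimator $t=\W(g)-\psi_0(\W(e^{k'}))$ then
shows that $R_\omega\le\sigma_0^2+\rho+\eta$.
\end{proof}

\subsection{Proof of optimality}

\begin{proof}[Proof of Theorem~\ref{thm:mse}(a)]
Take a finitely supported prior $\nu$ on bounded $b$ that nearly attains $\rho$.
Independently, take a finitely supported prior on $u\in\R$ whose Bayes risk $B_1$
in the model $N(u,1)$ is nearly one. Choose $h$ in Lemma~\ref{lem:local} with
$\E[\phi_0h]$ nearly $\sigma_0$. Index the pairs $(u,b)$ by $j$, with prior
weights $\nu_j$, and let $Q_{n,j}$ be the laws given by that lemma. Let $L_{n,j}$
be their sample likelihood ratios relative to $P$, and put
$t_{n,j}=\sqrt n\{\theta(Q_{n,j})-\theta(P)\}$.

The numbers $t_{n,j}$ converge. Take $M$ larger than their squared range for all
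large $n$. Projecting a rescaled estimator onto their convex hull gives a squared
loss no larger than the original truncated loss. So the prior average of the
truncated risks is at least
\[
\E_P\Big[\min_t\sum_j\nu_jL_{n,j}(t-t_{n,j})^2\Big].
\]
The expression inside is nonnegative and continuous in $(L_{n,j},t_{n,j})_j$. By
Lemma~\ref{lem:local} and the portmanteau theorem, the lower limit is at least
the Bayes risk for $u\E[\phi_0h]+\ip{g}{b}$ based on independent observations
$N(u,1)$ and $\W$. By independence, that risk is
$(\E[\phi_0h])^2B_1+\mathrm{Bayes}(\nu)$.

Also $\sqrt n\Delta(Q_{n,j})=\|b_j\|_1/2$ exactly. After subtracting the average
allowance, the bound can be made arbitrarily close to $\sigma_0^2+\rho=R_\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mse}(b)]
If $P$ is not stable, the claim follows from Lemma~\ref{lem:basic} and the
central limit theorem. Let $P$ be stable, and put
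$\Xi=N^{-1/2}\sum_{\cD_3}(\hat\phi-\E\hat\phi)$. Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:expand}
\sqrt N\{\hat\theta_\omega-\theta(Q_n)\}=\Xi-\hat\psi(W)+o_p(1),\qquad
\Var(\hat\phi)=\sigma_\infty^2+o_p(1).
\end{equation}
Until the last step, expectations are conditional on the pilot samples.

\emph{Step 1: Gaussian approximation.}
Write $W=\beta_n+N^{-1/2}\sum_i\eta_i$, where
$\eta_i=H_ie(X_i,Z_i)-\E[He]$ and $|\eta_i|_1\le C$. The vector
$W-\eta_i/\sqrt N$ is independent of $O_i$. Expanding $\psi$ around it in the
$i$th term of $\E[\Xi\psi(W)]$ gives, uniformly over $\psi\in\Psi$,
\[
\E[\Xi\psi(W)]=\gamma^\top\E\nabla\psi(W)+O\big(K\sd(\hat\phi)/\sqrt N\big).
\]
We have $|\gamma|_1\le C\sd(\hat\phi)=O_p(1)$. The partial derivatives of
$2\gamma^\top\nabla\psi-\psi^2$ up to order three are bounded by
$CK^2(1+|\gamma|_1)$. Replace the $\eta_i$ one at a time by Gaussian vectors with
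the same covariance, whose $|\cdot|_1$ norms have third moment at most $CK^3$. By
Taylor's formula, the total error is $O_p(K^5/\sqrt N)$.

Gaussian interpolation gives, uniformly in $\psi\in\Psi$ and $\beta$,
\begin{equation}\label{eq:lip}
|G(\psi,\beta;\gamma,\Sigma)-G(\psi,\beta;\gamma',\Sigma')|
\le CK^2\big\{|\gamma-\gamma'|_1+(1+|\gamma|_1)|\Sigma-\Sigma'|_1\big\}.
\end{equation}
This continuity also shows that $\hat\psi$ can be chosen measurably. Combining
these bounds with Lemma~\ref{lem:basic}(c), we obtain
\begin{equation}\label{eq:risk}
\E\{\Xi-\hat\psi(W)\}^2
=\sigma_\infty^2-G(\hat\psi,\beta_n;\hat\gamma,\hat\Sigma)+o_p(1).
\end{equation}

\emph{Step 2: The value of the program.}
Fix $\eta>0$, and take $k'$ and $\psi_0$ from Lemma~\ref{lem:gauss}. Let
$\gamma'=\Cov_P(\phi,He^{k'})=\kappa\ip{g}{e^{k'}}$ and
$\Sigma'=\Cov_P(He^{k'})$. By Stein's identity, \eqref{eq:cells} says that
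\[
G(\psi_0,\beta;\gamma',\Sigma')+\omega[\beta]\ge\sigma_\infty^2-R_\omega-\eta,
\qquad\beta\in\cB^{k'}.
\]
Let $A$ be the matrix that sums level-$k_n$ cells into level-$k'$ cells. It maps
$\cB^{k_n}$ into $\cB^{k'}$ and does not increase $|\cdot|_1$. Each partial
derivative of $\psi_0\circ A$ is a partial derivative of $\psi_0$, so
$\psi_0\circ A\in\Psi$ for large $n$. Moreover
\[
G(\psi_0\circ A,\beta;\hat\gamma,\hat\Sigma)
=G(\psi_0,A\beta;A\hat\gamma,A\hat\Sigma A^\top).
\]
By Lemma~\ref{lem:basic}(b) and (c),
$(A\hat\gamma,A\hat\Sigma A^\top)\to(\gamma',\Sigma')$ in probability. Apply
\eqref{eq:lip} to $\psi_0$, with a fixed derivative bound in place of $K$. It
follows that the value of the program in Algorithm~\ref{alg:mse} is at least
$\sigma_\infty^2-R_\omega-\eta-o_p(1)$.

Recall that $\beta_n\in\cB^{k_n}$ and $|\beta_n|_1\le2\sqrt n\Delta(Q_n)$. When
the experiment is not flagged, \eqref{eq:risk} therefore gives
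\begin{equation}\label{eq:final}
\E\{\Xi-\hat\psi(W)\}^2\le R_\omega+\eta+\omega\big(\sqrt n\Delta(Q_n)\big)+o_p(1).
\end{equation}

\emph{Step 3: The flag.}
Passing to subsequences, we may assume that $\sqrt n\Delta(Q_n)$ is bounded or
tends to infinity. In the first case the flag has probability tending to zero, by
Lemma~\ref{lem:basic}(d). In the second case the allowance tends to
$\omega(\infty)$, and the risk when flagged is $\sigma_\infty^2+o_p(1)$. The
unrestricted normal mean problem $b\in\R g$ shows that
$R_\omega\ge\sigma_\infty^2-\omega(\infty)$. So \eqref{eq:final} holds in both
cases.

The truncated loss is bounded and uniformly continuous, and $n/N\to1$. We may
therefore average over the pilot samples and discard the $o_p(1)$ terms in
\eqref{eq:expand} and \eqref{eq:final}. Letting $\eta\downarrow0$ completes the
proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:R}]
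Let $h=\mathrm{sign}(g)$, so that $\ip{g}{h}=\|g\|_1>0$ and
$|\ip{h}{b}|\le\|b\|_1$. Choose $r_0$ with $\omega(r_0)>0$. By Stein's identity,
the risk of $\W(g)-a\tanh\W(h)$ is at most
\[
\kappa\|g\|^2-2a\kappa\|g\|_1\,\E_b[\tanh'\W(h)]+a^2.
\]
The expectation is positive for every $b$, and it is bounded away from zero on
$\{\|b\|_1\le2r_0\}$. Outside that set the allowance is at least $\omega(r_0)$. A
small $a>0$ therefore gives $R_\omega<\sigma_\infty^2$.

Let $1-\chi(t)$ be the minimax risk for a unit-variance normal mean known to lie
in $[-t,t]$. Bickel \cite{bickel81} proved that $\chi(t)\sim\pi^2/t^2$ as
$t\to\infty$. We claim that
\[
\frac{\kappa\|g\|_1^2}{\|h\|^2}\,\chi\Big(\frac{2r}{\sqrt\kappa\|h\|}\Big)
\le\sigma_\infty^2-R_{\omega_r}
\le\kappa\|g\|^2\,\chi\Big(\frac{2r\|g\|}{\sqrt\kappa\|g\|_1}\Big).
\]
For the left inequality, write $g=ah+g'$ with $g'\perp h$. Estimate $\ip{g'}{b}$
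by $\W(g')$, and estimate $\ip{h}{b}\in[-2r,2r]$ by the minimax rule based on
$\W(h)$. The two errors are independent and the first is centered, so their risks
add. For the right inequality, restrict to $b=tg$ with $|t|\le2r/\|g\|_1$, where
$\W(g)$ is sufficient. Both bounds are asymptotic to
$\{\pi\kappa\|g\|_1/(2r)\}^2$.
\end{proof}

\section{Technical lemmas}\label{app:tech}

\begin{lemma}\label{lem:basic}
Suppose that $Q_n\to P$ and that Assumption~\ref{as:conv} holds. Let $e$ be the
vector used in either algorithm. Put $\gamma=\Cov(\hat\phi,He)$ and
$\Sigma=\Cov(He)$, with sample versions $\hat\gamma,\hat\Sigma$ on $\cD_2$.
\begin{enumerate}
\item[(a)] We have
$\sqrt N\{\JB-\theta(Q_n)\}=N^{-1/2}\sum_{\cD_3}\phi_n+o_p(1)$ and
$\|\hat\phi-\phi_n\|_{L_2(Q_n)}=o_p(1)$. The $\phi_n$ are centered, have uniformly
integrable squares, and converge to $\phi$ in $P$-probability. Also
$\phi=H(\Gamma-a^*(X))$ for some $a^*$. If $P$ is stable and
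Assumption~\ref{as:cons} holds, then $\phi=\phi_0+Hg$.
\item[(b)] For any fixed bounded vector function $f(X,Z)$, the covariance matrix
of $(\hat\phi,Hf)$ converges in probability to that of $(\phi,Hf)$ under $P$.
\item[(c)] We have $\hat\sigma^2(0)=\Var(\hat\phi)+o_p(1)$ and
$|\hat\gamma-\gamma|_1+|\hat\Sigma-\Sigma|_1=O_p(K^4/\sqrt{n_0})$.
\item[(d)] The probability of a flag tends to one if $P$ is not stable, and to
zero if $\sqrt n\Delta(Q_n)$ is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is the usual cross-fitting argument. Within a fold, replacing $\hat\mu$
by $\mu_n$ changes each score by
$(1-\mathbf 1\{T=w\}/p_w)(\hat\mu_w-\mu_{n,w})(X)$. Given the training data, these
terms are i.i.d., centered, and have variance $o_p(1)$. Their sum is
$o_p(\sqrt N)$. Since $\E_{Q_n}S(O;\mu_n)=v(Q_n)\to v(P)$, the delta method gives
the expansion.

The claims about $\hat\phi$ and $\phi_n$ follow from Assumption~\ref{as:conv} and
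from $\tilde v\to v(P)$ in probability. The identities $1-T/p=-(1-p)H$ and
$1-(1-T)/(1-p)=pH$ give $\phi=H(\Gamma-a^*)$ with
\[
a^*=(1-p)\nabla_1F^\top\{\mu_1^*-\E V(1)\}-p\nabla_0F^\top\{\mu_0^*-\E V(0)\}.
\]
Under consistency and stability, this equals $\E[m\mid X]$.

(b) The law of $(\phi_n,Hf)$ under $Q_n$ converges weakly to that of $(\phi,Hf)$
under $P$. Uniform integrability gives convergence of second moments. By (a), we
may replace $\phi_n$ by $\hat\phi$.

(c) The first claim follows from (a) and the weak law for uniformly integrable
arrays. Each of the at most $K+K^2$ sample covariances has conditional mean
squared error at most $CK^4(1+\E\hat\phi^2)/n_0$. Summing their absolute errors
gives the second claim.

(d) Let $\Delta_n=|\E_{Q_n}[He^{k_n}]|_1/2$. Then $\Delta_n\le\Delta(Q_n)$ and
$\hat\Delta-\Delta_n=O_p(K/\sqrt{n_0})=o_p(n_0^{-1/4})$. The partitions are nested
and generate the Borel sets. Martingale convergence and convergence in total
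variation give $\Delta_n\to\Delta(P)$. Both claims follow.
\end{proof}

\begin{lemma}[A universally consistent learner]\label{lem:learner}
Let $[V]_M$ denote $V$ with each coordinate clipped to $[-M,M]$. Estimate $\mu_w$
by the mean of $[V]_K$ in arm $w$ within each level-$k_n$ covariate cell, using
zero for empty cells. Then Assumption~\ref{as:cons} holds along every sequence
$Q_n\to P$.
\end{lemma}

\begin{proof}
Let $\mathcal A_n$ be the $\sigma$-field of these cells, and take
$\mu_{n,w}=\E_{Q_n}[[V(w)]_K\mid\mathcal A_n]$. Conditional Jensen's inequality
gives uniform integrability. With $n'\ge\sqrt n$ training units, the mean squared
error on a cell $A$ is at most $CK^2/\{n'Q_n(A)\}$. The integrated error is thus
at most $CK^3/\sqrt n\to0$.

For fixed $M$, comparing numerators and denominators cell by cell gives
\[
\E_{Q_n}\big|\E_{Q_n}[[V(w)]_M\mid\mathcal A_n]-\E_P[[V(w)]_M\mid\mathcal A_n]\big|
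\le CM\,\mathrm{TV}_n\to0,
\]
where $\mathrm{TV}_n$ is the distance between the observed laws. The errors caused
by clipping at $M$ are uniformly small in $L_1(Q_n)$ and in $L_1(P)$,
respectively, as $M\to\infty$. Finally
$\E_P[V(w)\mid\mathcal A_n]\to\E_P[V(w)\mid X]$. Together these facts give
$\mu_n\to\mu^*$ in $P$-probability.
\end{proof}

\begin{lemma}[A countable dictionary]\label{lem:dual}
There are $f_1,f_2,\dots\in\cF$, depending only on $c$ and including all rational
constants, with the following property. Let $\lambda_0,\lambda_1$ be finite
measures of equal mass with $\int f_j\,d(\lambda_1-\lambda_0)\le r<\infty$ for all
$j$. Then some measure $\Pi$ on triples $(x,z,z')$ has $(x,z)$-marginal
$\lambda_0$, has $(x,z')$-marginal $\lambda_1$, and satisfies
$\int c\,d\Pi\le r$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ consist of the finite minima of functions
$\min\{a_1+a_2|(x,z)-y|,\,a_3\}$, with rational $a_1,a_3$, rational $a_2\ge0$, and
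a rational point $y$. Every bounded continuous function is the pointwise infimum
of the members of $\mathcal U$ above it. It is therefore the limit of a decreasing
sequence in $\mathcal U$.

Let $(f_j)$ enumerate the envelopes \eqref{eq:env} of the members of
$\mathcal U$. Each envelope satisfies $\inf u\le f_u\le u$. It is Borel, because
the infimum over $|z|\le M$ is lower semicontinuous for every $M$. The triangle
inequality then gives $f_u\in\cF$.

Define a cost $\bar c$ between $(x,z)$ and $(x',z')$ to be $c(x,z,z')$ if $x=x'$,
and $+\infty$ otherwise. It is nonnegative and lower semicontinuous. Kantorovich
duality \cite[Theorem 5.10(i)]{villani} states that the minimal transport cost
from $\lambda_0$ to $\lambda_1$ is attained and equals
$\sup(\int u'\,d\lambda_1-\int u\,d\lambda_0)$. The supremum is over bounded
continuous pairs with $u'(x',z')-u(x,z)\le\bar c$.

For such a pair, take $u_m\downarrow u$ in $\mathcal U$. Then
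$u'\le f_{u_m}\le u_m$, so
\[
\int u'\,d\lambda_1-\int u_m\,d\lambda_0\le\int f_{u_m}\,d(\lambda_1-\lambda_0)\le r.
\]
Letting $m\to\infty$ shows that the minimal cost is at most $r$. A plan of finite
cost is concentrated on $\{x=x'\}$, which gives $\Pi$.
\end{proof}

\begin{lemma}[Local alternatives]\label{lem:local}
Let $P$ be stable, and let
$\cS=\{h\in L_2(O):\E h=0,\ \E[Hh\mid X,Z]=0\}$. There are bounded $h\in\cS$ with
$\E h^2=1$ and with $\E[\phi_0h]$ arbitrarily close to $\sigma_0$. For such an
$h$, any $u\in\R$ and any bounded $b\in\cH$, the density
\[
1+n^{-1/2}\{uh(O)+(T-p)b(X,Z)\}
\]
relative to $P$ is, for large $n$, the observed law of an experiment $Q_n\to P$.
The densities of $(X,Z(1))$ and $(X,Z(0))$ differ by $b/\sqrt n$, and
\[
\sqrt n\Delta(Q_n)=\|b\|_1/2,\qquad
\sqrt n\{\theta(Q_n)-\theta(P)\}\to u\,\E[\phi_0h]+\ip{g}{b}.
\]
Jointly for finitely many $(u,b)$, the sample log likelihood ratios converge in
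law under $P$ to
\[
u\xi_0-u^2/2+\xi(b)/\kappa-\|b\|^2/(2\kappa),
\]
where $\xi_0\sim N(0,1)$ is independent of $\xi$.
\end{lemma}

\begin{proof}
The orthogonal projection onto $\cS$ is
$h\mapsto h-\E h-\kappa^{-1}H\,\E[Hh\mid X,Z]$. It preserves boundedness, so
bounded functions are dense in $\cS$. Since $\phi_0\in\cS$, the first claim
follows.

For $h\in\cS$, the function $h_*=\E[h\mid X,Z,T]$ does not depend on $T$. Together
with $\E[b\mid X]=0$, this shows that $T$ remains Bernoulli$(p)$ and independent
of $X$ under the new density. The density of $(X,Z)$ in arm $w$ is
$1+n^{-1/2}\{uh_*+(w-p)b\}$, which gives the statements about the two arms.

Differentiating $F$ shows that $\sqrt n\{\theta(Q_n)-\theta(P)\}$ converges to
$\E[H\Gamma\{uh+(T-p)b\}]$. Substitute $H\Gamma=\phi_0+Hm$. The cross terms vanish
because $h,\phi_0\in\cS$, and $\ip{m}{b}=\ip{g}{b}$. This gives the stated limit.

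Finally, $h$ and $(T-p)b=Hb/\kappa$ are bounded, centered and orthogonal. A
second-order expansion of the logarithm and the multivariate central limit
theorem give the likelihood ratio limit.
\end{proof}

\end{document}
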